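\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,fullpage}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\Er{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Rr{{\mathbb R}}
\def\Sc{{\mathcal S}}
\def\one{{\mathbf 1}}
\def\ep{\varepsilon}

\begin{document}
\title{The Speed in the Law of Large Numbers for Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a law invariant convex risk measure and nonnegative iid claims, we estimate from both sides the probability that the risk of the sample measure exceeds a given level at some time after $N$. The bounds agree up to a constant factor and an arbitrarily small change of scale. The constant depends only on that change of scale, and no integrability is assumed. For coherent risk measures we also treat claims of either sign and characterise every polynomial speed in Delbaen's law of large numbers.
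\end{abstract}

\maketitle

\section{Introduction and Notation}

We work on an atomless probability space. As in \cite{Delbaen}, random variables are claims, so risk measures are increasing. For a law $\nu$ on $\Rr$ and $0<u\le1$ put $q_\nu(u)=\sup\{x\mid \nu[x,\infty)\ge u\}$. This function is nonincreasing, has law $\nu$ under Lebesgue measure, and satisfies
\begin{equation}\label{quant}
q_\nu(u)\ge x\iff u\le \nu[x,\infty).
\end{equation}
By a coherent risk measure we always mean a functional $\rho(\xi)=\sup_{h\in\Sc}\Er[h\xi]$, where $\Sc\subset L^1$ is a closed, convex, rearrangement invariant set of probability densities. It depends only on the law of $\xi$. If $h^*$ is the nonincreasing rearrangement of $h$, then (see \cite{Kusuoka})
\begin{equation}\label{kus}
\rho(\nu)=\sup_{h\in\Sc}\int_0^1 q_\nu(u)h^*(u)\,du .
\end{equation}
This formula defines $\rho(\nu)\in(-\infty,\infty]$ whenever $\int x^-d\nu<\infty$. A vector $x\in\Rr^n$ is identified with the law $\frac1n\sum_i\delta_{x_i}$. Throughout, $\xi,\xi_1,\xi_2,\dots$ are iid with law $\mu$, and $q=q_\mu$. We write $X_n=(\xi_1,\dots,\xi_n)$ for the sample and $\mu_n$ for the sample measure, so that $\rho(X_n)=\rho(\mu_n)$.

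Let $\Phi,\Psi$ be conjugate Young functions. Delbaen \cite[Theorem 1]{Delbaen} proved that $\rho(\mu_n)\to\rho(\mu)$ almost surely if $\Sc\subset L^\Phi$ and $\Er[\Psi(k\xi)]<\infty$ for all $k>0$. Related strong laws are due to van Zwet \cite{Zwet} for linear functions of order statistics, to Kr\"atschmer, Schied and Z\"ahle \cite{KSZ} for convex risk measures on Orlicz hearts, and to Gao and Xanthos \cite{GX} for order continuous functionals on Orlicz spaces. Such theorems say that the probability of an error larger than $\ep$ after time $N$ tends to zero. We ask how large this probability is.

For nonnegative claims, underestimating a coherent risk measure by a fixed amount is always exponentially unlikely (Lemma \ref{below}). The difficulty lies in overestimation, and we show that it is governed by a product of spacings. Let
$$
D_n=\{u\in\Rr^n\mid 0<u_1<\dots<u_n\le1\},\qquad u_0=0,\qquad
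\Pi(u)=\prod_{i=1}^n n(u_i-u_{i-1})\le 1 .
$$
With $q(u)=(q(u_1),\dots,q(u_n))$ and $\sup\emptyset=0$, define the deterministic quantities
$$
\pi_n(c)=\sup\{\Pi(u)\mid u\in D_n,\ \rho(q(u))>c\},\qquad
\sigma_N(c)=\min\Big(1,\sum_{n\ge N}\frac{\pi_n(c)}n\Big).
$$
(If $q(1)=-\infty$, vectors with $u_n=1$ are left out.) For coherent $\rho$, $\xi\ge0$ and $0<\theta<1$, Theorem \ref{main} states that
\begin{equation}\label{head}
C_\theta^{-1}\,\sigma_N(c/\theta)\le \Pr\Big[\sup_{n\ge N}\rho(\mu_n)>c\Big]\le C_\theta\,\sigma_N(\theta c).
\end{equation}
The same constant $C_\theta$ serves for all $\rho$, $\mu$, $c$ and $N$. The theorem also covers convex risk measures. Section 3 removes the restriction $\xi\geq0$ in the coherent case. Section 4 gives a necessary and sufficient condition for each polynomial speed, and its weakest case contains the theorems of \cite{Delbaen}. Section 5 evaluates \eqref{head} for a Choquet integral.

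Earlier work on the speed imposes conditions on $\rho$ or $\mu$. Weber \cite{Weber} proved a large deviation principle for sufficiently regular risk measures. Bartl and Tangpi \cite{BT} gave nonasymptotic upper bounds under boundedness or moment conditions, together with worst case lower bounds. Their bounds also treat errors that shrink with $N$, which we do not study. The closest two-sided results for arbitrary laws concern sums and norms. For iid sums, Hahn and Klass \cite{HK} enclose the tail probability between constant multiples of an explicit function and of its square. Hitczenko and Montgomery-Smith \cite{HMS} describe tails of independent sums up to a universal factor in the level. Montgomery-Smith \cite{MS} and Junge \cite{Junge} estimate moments of symmetric norms of independent variables up to multiplicative constants. A fixed factor in the level is too coarse for a law of large numbers. In \eqref{head} this factor is as close to $1$ as we wish, while the probability is still obtained within a constant factor.

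We use two standard tools. The first is the stop-loss order: $\nu\preceq\nu'$ means that $\int(x-s)^+d\nu\le\int(x-s)^+d\nu'$ for all $s$. For vectors of equal length, $x\preceq y$ holds if and only if, for each $r$, the sum of the $r$ largest coordinates of $x$ is at most the corresponding sum for $y$. The functional \eqref{kus} is nondecreasing for $\preceq$, and so is every law invariant convex risk measure on $L^\infty$, see \cite[Section 4.5]{FS} and \cite{JST}. For $\zeta,\zeta'\ge0$ and $0<\theta\le1$ we have, in terms of their laws,
\begin{equation}\label{thin}
\theta\,\Pr[\zeta\ge y]\le\Pr[\zeta'\ge y]\ \text{ for all }y>0\quad\Longrightarrow\quad \theta\zeta\preceq\zeta' .
\end{equation}
Indeed $\Er[(\theta\zeta-s)^+]\le\theta\Er[(\zeta-s)^+]\le\Er[(\zeta'-s)^+]$ for $s\ge0$, and the case $s<0$ follows from $s=0$. The second tool is Harris' inequality \cite{Harris,EPW}: two events that are both increasing, or both decreasing, in a finite or countable family of independent real variables are nonnegatively correlated.

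\section{Main Result}

In this section $\xi\ge0$, and $\rho$ is any real function of the laws of nonnegative vectors that is Borel on each $\Rr_+^n$ and nondecreasing for $\preceq$. We fix $0<\theta<1$ and put
$$
m=\lceil \theta^{-2}(1-\theta)^{-1}\rceil .
$$
The letters $C$ and $\gamma$ denote positive constants that depend only on $\theta$, and $C$ may change from line to line. We take $\xi_i=q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. The vector $U=(U_{(1)},\dots,U_{(n)})$ lists $U_1,\dots,U_n$ in increasing order.

Call $u\in D_n$ {\it convex} if its spacings $u_i-u_{i-1}$ are nondecreasing. Then $u_i/i$ is nondecreasing and $u_i\le i/n$. Putting the spacings of a vector in nondecreasing order preserves $\Pi$ and increases no coordinate. Hence convex vectors suffice in the definition of $\pi_n$. Let $Z_u(t)=\#\{i\mid u_i\le t\}$. By \eqref{quant} and \eqref{thin}, for $u,w\in D_n$ and $0<\alpha\le1$,
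\begin{equation}\label{count}
Z_w\ge\alpha Z_u\quad\Longrightarrow\quad \alpha q(u)\preceq q(w).
\end{equation}
To check that $Z_w\ge\alpha Z_u$ it is enough to check that $Z_w(u_r)\ge\alpha r$ for $r\le n$.

Products of spacings are a known substitute for relative entropy in statistics \cite{Ranneby}. Accordingly, our first lemma is a form of the Chernoff bound for a convex set of measures, compare \cite{Csiszar}. The density in its proof is Grenander's estimator.

\begin{lemma}\label{orth}
If $0<v_1\le\dots\le v_n\le1$, there is a convex $u\in D_n$ with $u\le v$ coordinatewise and $\Pr[U\le v]\le\Pi(u)$.
\end{lemma}
{\bf Proof.} Put $v_0=0$ and let $(u_i)_{0\le i\le n}$ be the greatest convex minorant of $(v_i)_{0\le i\le n}$. Then $u_1=\min_i v_i/i>0$ and $u_n=v_n$, so $u\in D_n$. Let $d_i=n(u_i-u_{i-1})$. The function $f$ that equals $1/d_i$ on $(u_{i-1},u_i]$ and $0$ on $(u_n,1]$ is a nonincreasing probability density. Given $i$, let $j\ge i$ be the first index with $u_j=v_j$. Then $d_i=d_j$ and $v_i\le u_j$, so $f(v_i)\ge1/d_i$. On $\{U\le v\}$ we therefore have $\prod_i f(U_i)\ge1/\Pi(u)$. This product has expectation $1$, and Markov's inequality applies.\qed

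\medskip
The next lemma shows that a slight thinning of a crowded configuration gains an exponential factor. The first $m$ points are left in place.

\begin{lemma}\label{gain}
Let $u\in D_n$ be convex, $m\le k\le n$ and $u_k\le\theta k/n$. There is $w\in D_n$ such that $Z_w\ge\theta Z_u$, $w_i\le i/n$ for $i\le k$, and $\Pi(u)\le Ce^{-\gamma k}\Pi(w)$.
\end{lemma}
{\bf Proof.} Choose $\eta>0$, depending only on $\theta$, such that $\eta+1/m\le1-\theta$ and
$$
\gamma=\log(1+\eta)-\frac{\eta\theta}{1-\eta\theta/(1-\theta)}>0 .
$$
This is possible because $1/m<1-\theta$ and $\gamma=(1-\theta)\eta+O(\eta^2)$. The number $t=u_k/(1-u_k)$ satisfies $t\le\theta/(1-\theta)$ and $(n-k)t\le\theta k$. To obtain $w$, keep the first $m$ spacings of $u$, multiply the next $k-m$ by $1+\eta$, and multiply the last $n-k$ by $1-\eta t>0$. Then $w_n\le(1+\eta)u_k+(1-\eta t)(1-u_k)=1$, so $w\in D_n$. Since $\log(1-\eta t)\ge-\eta t/(1-\eta t)$,
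$$
\log\frac{\Pi(w)}{\Pi(u)}=(k-m)\log(1+\eta)+(n-k)\log(1-\eta t)\ge\gamma k-m\log(1+\eta).
$$
For all $i$ we have $w_i\le(1+\eta)u_i$. For $i\le k$ convexity gives $w_i\le(1+\eta)\theta i/n\le i/n$. If $r\le m$, then $Z_w(u_r)=r$. If $r>m$, the index $i=\lfloor r/(1+\eta)\rfloor$ satisfies $i\ge r(1-\eta-1/m)\ge\theta r$ and $w_i\le(1+\eta)(i/r)u_r\le u_r$. Hence $Z_w\ge\theta Z_u$.\qed

\medskip
This gain will pay for a union bound. The union comes from rounding to a geometric grid, a familiar device for symmetric norms (see for instance \cite{BBCKY}).

\begin{lemma}\label{net}
Let $B\subset\Rr_+^k$ be a Borel set such that $x\in B$, $y\in\Rr_+^k$ and $x\preceq y$ imply $y\in B$. For every finite measure $\kappa$ carried by the nonincreasing vectors of $\Rr_+^k$,
$$
\kappa(B)\le e^{C\log^2(k+1)}\sup\big\{\kappa(\{x\mid x\ge a\})\ \big|\ a\text{ nonincreasing},\ \theta^{-2}a\in B\big\}.
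$$
\end{lemma}
{\bf Proof.} Suppose $B\neq\emptyset$. If $0\in B$, take $a=0$. Otherwise $B$ is the increasing union of the sets $B\cap\{\max_ix_i\ge1/j\}$, which satisfy the same hypothesis. So we may suppose that $s=\inf_{x\in B}\max_ix_i>0$. Some element of $B$ has all coordinates at most $2s$. Hence $a=(2ks,0,\dots,0)$ belongs to $B$, and so does $\theta^{-2}a$. This vector takes care of all $x$ with $x_1\ge2ks$.

Now let $x\in B$ be nonincreasing with $x_1<2ks$. Put $\delta=(1-\theta)s/k$ and round each $x_i$ down to a point $a_i$ of the grid $\{0,\delta,\delta\theta^{-1},\delta\theta^{-2},\dots\}$. Then $a\le x$ and $a_i\ge\theta(x_i-\delta)$. Because $x_1\ge s$, we get for $r\le k$
$$
\sum_{i\le r}a_i\ge\theta\Big(\sum_{i\le r}x_i-(1-\theta)s\Big)\ge\theta^2\sum_{i\le r}x_i .
$$
Thus $\theta^{-2}a\in B$. The grid has $L\le C\log(k+1)$ points below $2ks$. A nonincreasing vector is determined by the multiplicities of its values, so at most $(k+1)^L$ vectors $a$ occur.\qed

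\begin{lemma}\label{low}
For every convex $u\in D_n$ we have $\Pi(u)\le C\,\Pr[Z_U\ge\theta^4Z_u]$.
\end{lemma}
{\bf Proof.} We first note that, for every sample size $n$,
\begin{equation}\label{typ}
\Pr\Big[U_{(j)}\le\frac{j}{\theta n}\text{ for all }j\le n\Big]\ge\prod_{j\ge1}\big(1-e^{-(1-\theta)^2j/2}\big)>0 .
\end{equation}
Indeed the $j$th condition is void if $j\ge\theta n$. Otherwise it fails only if a binomial variable with mean $j/\theta$ is smaller than $j$. By Chernoff's bound this has probability at most $e^{-(1-\theta)^2j/2}$. The conditions are decreasing in $U_1,\dots,U_n$, so Harris' inequality gives \eqref{typ}.

If $u_k\le\theta k/n$ for some $k\ge m$, let $l$ be the largest such $k$ and take $w$ from Lemma \ref{gain}. Otherwise let $l=\min(m,n)$ and $w=u$. In both cases
$$
Z_w\ge\theta Z_u,\qquad w_i\le\frac in\ \ (i\le l),\qquad u_r>\frac{\theta r}n\ \ (r>l),\qquad \Pi(u)\le Ce^{-\gamma l}\Pi(w).
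$$
Define $n_0=0$ and $n_{j+1}=\min(l,\lfloor n_j/\theta\rfloor+1)$, stopping at $n_J=l$. Then $J\le C\log(l+1)$. The points $w_{n_1},\dots,w_{n_J}$ cut $(0,1]$ into intervals of lengths $p_1,\dots,p_{J+1}$. Put $l_j=n_j-n_{j-1}$ for $j\le J$ and $l_{J+1}=n-l$. Let $E$ be the event that, for each $j$, the $j$th interval contains exactly $l_j$ of the points $U_1,\dots,U_n$. We use the bounds $\sqrt{k+1}\,(k/e)^k\le k!\le e\sqrt{k+1}\,(k/e)^k$, and then the inequality of arithmetic and geometric means on each interval. Reading a power with exponent $0$ as $1$, we obtain
$$
\Pr[E]=n!\prod_{j=1}^{J+1}\frac{p_j^{l_j}}{l_j!}
\ge\frac{1}{e\,(e\sqrt{l+1})^{J}}\prod_{j=1}^{J+1}\Big(\frac{np_j}{l_j}\Big)^{l_j}
\ge e^{-C\log^2(l+1)}\,\Pi(w).
$$
Since $\gamma l-C\log^2(l+1)$ is bounded below, $\Pr[E]\ge\Pi(u)/C$. Given $E$, the last $n-l$ order statistics are those of a uniform sample on $(w_l,1]$. By \eqref{typ} and $w_l\le l/n$, there is an event $E'\subset E$ with $\Pr[E']\ge\Pi(u)/C$ on which
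$$
U_{(i)}\le\frac1\theta\Big(w_l+(1-w_l)\frac{i-l}{n-l}\Big)\le\frac{i}{\theta n}\qquad(l<i\le n).
$$

It remains to show that $Z_U(u_r)\ge\theta^4r$ on $E'$. An integer $s$ with $n_j\le s<n_{j+1}$ satisfies $n_j\ge\theta s$. Hence $Z_U(w_s)\ge\theta s$ for all $s\le l$. If $r\le l$, then $w_{\lceil\theta r\rceil}\le u_r$, so $Z_U(u_r)\ge\theta^2r$. If $r>l$, then $r>m$, and $i=\lfloor\theta^2r\rfloor$ satisfies $i\ge\theta^3r$ and $u_r>i/(\theta n)$. For $i>l$ this gives $Z_U(u_r)\ge i$. For $i\le l$ it gives $u_r>w_i$, hence $Z_U(u_r)\ge\theta i$.\qed

\begin{prop}\label{fixed}
For all $n\geq1$ and $c\in\Rr$,
$$
\Pr[\rho(\theta X_n)>c]\le C\,\pi_n(c),\qquad \pi_n(c)\le C\,\Pr[\rho(X_n/\theta)>c].
$$
\end{prop}
{\bf Proof.} As $\theta$ is arbitrary, we may prove each inequality with a fixed power of $\theta$ in place of $\theta$. The second one, with $\theta^4$, follows from Lemma \ref{low} and \eqref{count}. For the first one let $A=\{x\in\Rr_+^n\mid\rho(\theta^5x)>c\}$.

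Suppose $n<m$, and let $\kappa$ be the law of $q(U)$. Let $a$ be nonincreasing with $\theta^{-2}a\in A$ and $\kappa(x\ge a)>0$. Lemma \ref{orth} with $v_i=\mu[a_i,\infty)$ gives $u$ with $q(u)\ge a$ and $\kappa(x\ge a)\le\Pi(u)\le\pi_n(c)$. Lemma \ref{net} with $k=n$ now gives $\Pr[X_n\in A]\le C\pi_n(c)$.

Suppose $n\ge m$. Let $K$ be the largest $k$ with $U_{(k)}\le\theta k/n$, and $K=0$ if there is none. The probability $\Pr[U_{(m)}\le\theta m/n]$ is positive and has a positive Poisson limit as $n\to\infty$. Hence $\Pr[K\ge m]\ge1/C$. The events $\{K\ge m\}$ and $\{X_n\in A\}$ are both decreasing in $U_1,\dots,U_n$, so Harris' inequality yields
\begin{equation}\label{split}
\Pr[X_n\in A]\le C\sum_{k=m}^n\Pr[X_n\in A,\ K=k].
\end{equation}
Fix $k$ and put
$$
b=\big(q(\theta i/n)\big)_{k<i\le n},\quad B=\{x\in\Rr_+^k\mid(x,b)\in A\},\quad
\kappa(\cdot)=\Pr\big[(q(U_{(i)}))_{i\le k}\in\cdot\,,\ K=k\big].
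$$
On $\{K=k\}$ we have $q(U_{(i)})\le b_i$ for $i>k$. So the $k$th term of \eqref{split} is at most $\kappa(B)$. Appending the same coordinates to two vectors of equal length preserves $\preceq$, so Lemma \ref{net} applies to $B$.

Let $a$ be nonincreasing with $\theta^{-2}a\in B$ and $\kappa(x\ge a)>0$. Put $v_i=\min(\mu[a_i,\infty),\theta k/n)$ for $i\le k$ and $v_i=1$ for $i>k$. Lemma \ref{orth} gives a convex $u\le v$, and Lemma \ref{gain} then gives $w$ with $Z_w\geq\theta Z_u$, such that
$$
\kappa(x\ge a)\le\Pr[U\le v]\le\Pi(u)\le Ce^{-\gamma k}\Pi(w).
$$
Define $\tilde u\in D_n$ by $\tilde u_i=u_i$ for $i\le k$ and $\tilde u_i=\theta i/n$ for $i>k$. Then $q(\tilde u)\ge(a,b)$. For $r\le k$ we have $Z_u(\tilde u_r)=r$. For $r>k$ the bound $u_i\le i/n$ gives $Z_u(\tilde u_r)\ge\lfloor\theta r\rfloor\ge\theta^2r$. Therefore $Z_w\ge\theta^3Z_{\tilde u}$, and by \eqref{count}
$$
q(w)\succeq\theta^3(a,b)\ge\theta^5(\theta^{-2}a,b).
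$$
Thus $\rho(q(w))>c$ and $\Pi(w)\le\pi_n(c)$. Lemma \ref{net} and \eqref{split} now give
$$
\Pr[X_n\in A]\le C\,\pi_n(c)\sum_{k\ge m}e^{C\log^2(k+1)-\gamma k},
$$
and the series converges.\qed

\medskip
We now pass from one sample size to the whole sequence.

\begin{theo}\label{main}
For each $0<\theta<1$ there is a constant $C_\theta$ with the following property. Let $\mu$ be any law on $\Rr_+$. Let $\rho$ be any law invariant convex risk measure or, more generally, any functional as at the beginning of this section. Then for all $N\ge1$ and $c\in\Rr$,
$$
\Pr\Big[\sup_{n\ge N}\rho(\theta X_n)>c\Big]\le C_\theta\,\sigma_N(c),\qquad
\sigma_N(c)\le C_\theta\,\Pr\Big[\sup_{n\ge N}\rho(X_n/\theta)>c\Big].
$$
In particular \eqref{head} holds for every coherent risk measure.
\end{theo}
{\bf Proof.} We prove both inequalities with $\theta^2$ in place of $\theta$. By \eqref{thin}, if $x$ is a subvector of $y\ge0$ that contains at least a proportion $\theta$ of its coordinates, then $\theta x\preceq y$.

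If $\rho(\theta^2X_n)>c$, it follows that $\rho(\theta X_j)>c$ for $n\le j\le n/\theta$. The sum of $1/j$ over these $j$ is at least $\log(1/\theta)$. Hence
$$
\log(1/\theta)\,\one_{\{\sup_{n\ge N}\rho(\theta^2X_n)>c\}}\le\sum_{j\ge N}\frac1j\,\one_{\{\rho(\theta X_j)>c\}} .
$$
Taking expectations and using Proposition \ref{fixed} gives the first inequality.

For the second one let $L=\lceil1/(1-\theta)\rceil$. For $j\ge0$ let $n_j$ maximise $\pi_n(c)$ over $NL^j\le n<NL^{j+1}$. Then $\sum_{n\ge N}\pi_n(c)/n\le L\sum_j\pi_{n_j}(c)$. So for $I$ equal to the set of even or of odd indices, $\sum_{j\in I}\pi_{n_j}(c)\ge\sigma_N(c)/(2L)$. Cut $\xi_1,\xi_2,\dots$ into consecutive blocks $Y_j$ of lengths $n_j$, $j\in I$. Since $n_{j+2}\ge Ln_j$, the block $Y_j$ ends at a time $t_j$ with $N\le t_j\le n_j/(1-1/L)\le n_j/\theta$. Hence $\rho(Y_j/\theta)>c$ implies $\rho(X_{t_j}/\theta^2)>c$. The blocks are independent, and Proposition \ref{fixed} gives
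$$
\Pr\Big[\sup_{n\ge N}\rho(X_n/\theta^2)>c\Big]\ge1-\exp\Big(-\frac1C\sum_{j\in I}\pi_{n_j}(c)\Big).
$$
We conclude with the inequality $1-e^{-s}\ge\frac12\min(1,s)$.\qed

\begin{rem}
Both inequalities of Proposition \ref{fixed} fail for $\theta=1$, even when $\rho$ is the mean. For standard exponential claims and $c>0$ we have $\Pr[\rho(X_2)>c]=(1+2c)e^{-2c}$, whereas $\pi_2(c)\le4e^{-2c}$. For fair Bernoulli claims, $n=4j$ and $c=3/4-1/(2n)$, a vector with $u_{3j}=1/2$ gives $\pi_n(c)\ge(16/27)^j$, whereas $\Pr[\rho(X_n)>c]$ is of order $j^{-1/2}(16/27)^j$.
\end{rem}

\begin{rem}
Ordinary monotonicity cannot replace monotonicity for $\preceq$. In the Bernoulli example take $c=0$ and let $\rho(\nu)=q_\nu(3/4)$, a value at risk. The event is the same as before, but it no longer depends on the scale. So the second inequality of Proposition \ref{fixed} fails for every $\theta$.
\end{rem}

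\section{Claims of Either Sign}

From here on $\rho$ is coherent and $\Er[\xi^-]<\infty$. For $M>0$ put $x'=(x+M)^+$ and $e_M=\Er[(\xi+M)^-]$, so that $e_M\to0$ as $M\to\infty$. We write $\nu'$ for the image of $\nu$ under $x\mapsto x'$, and we mark with a prime all quantities that belong to $\xi'\geq0$. The function $(q_\nu+M)^-$ is nondecreasing and $h^*$ is nonincreasing. Chebyshev's integral inequality and \eqref{kus} therefore give
\begin{equation}\label{shift}
\rho(\nu)+M\le\rho(\nu')\le\rho(\nu)+M+\int(x+M)^-d\nu .
\end{equation}

\begin{lemma}\label{pishift}
For all $n$ and $c$ we have $\pi_n(c)\le\pi_n'(c+M)\le e\,\pi_n(c-2e_M)$.
\end{lemma}
{\bf Proof.} The first inequality follows from \eqref{shift}. Let $u$ be convex with $\rho(q_{\mu'}(u))>c+M$, and put $w=\frac n{n+1}u$. Then $\Pi(w)\ge\Pi(u)/e$ and $w_i\le i/(n+1)$. Consequently
$$
\frac1n\sum_{i=1}^n(q(w_i)+M)^-\le\frac{n+1}n\int_0^1(q+M)^-\le2e_M .
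$$
Since $w\le u$, \eqref{shift} gives $\rho(q(w))>c-2e_M$.\qed

\begin{theo}\label{signed}
Let $c\in\Rr$ and $\ep>0$, and choose $M\ge|c|+\ep$ with $e_M\le\ep/4$. There is a constant $C$, depending only on $M/\ep$, such that for all $N$
\begin{align*}
C^{-1}\pi_N(c+\ep)&\le\Pr[\rho(\mu_N)>c]\le C\pi_N(c-\ep),\\
C^{-1}\sigma_N(c+\ep)&\le\Pr\Big[\sup_{n\ge N}\rho(\mu_n)>c\Big]\le C\sigma_N(c-\ep).
\end{align*}
\end{theo}
{\bf Proof.} We prove the second line. The first follows in the same way from Proposition \ref{fixed}. Take $\theta=1-\ep/(4M)$, so that $\theta s\ge s-\ep/2$ for $s\le2M$. By \eqref{shift}, Theorem \ref{main} and Lemma \ref{pishift},
$$
\Pr\Big[\sup_{n\ge N}\rho(\mu_n)>c\Big]\le\Pr\Big[\sup_{n\ge N}\rho(\mu_n')>c+M\Big]\le C\sigma_N'(c+M-\ep/2)\le Ce\,\sigma_N(c-\ep).
$$
Similarly $\sigma_N(c+\ep)\le\sigma_N'(c+M+\ep)\le C\,\Pr[F]$, where $F=\{\sup_{n\ge N}\rho(\mu_n')>c+M+\ep/2\}$. By the maximal ergodic inequality, the event
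$$
G=\Big\{\sup_{n\ge1}\frac1n\sum_{i\le n}(\xi_i+M)^-\le\ep/2\Big\}
$$
has probability at least $1-2e_M/\ep\ge1/2$. Both $F$ and $G$ are increasing in the $\xi_i$, so $\Pr[F\cap G]\ge\Pr[F]/2$. On $F\cap G$, \eqref{shift} gives $\sup_{n\ge N}\rho(\mu_n)>c$.\qed

\medskip
For deviations below $\rho(\mu)$ we only need an upper bound, which is routine.

\begin{lemma}\label{below}
Let $\rho(\mu)<\infty$, $\ep>0$ and $e_M\le\ep/4$. There are $\eta>0$ and events $F_n$ with $\Pr[F_n]\le2e^{-2n\eta^2}$ such that
$$
\{\rho(\mu_n)<\rho(\mu)-\ep\}\subset F_n\cup\Big\{\frac1n\sum_{i\le n}(\xi_i+M)^->e_M+\ep/4\Big\}.
$$
For $\xi\ge0$ the last event is empty.
\end{lemma}
{\bf Proof.} By \eqref{kus} and Fatou's lemma, $\rho$ is lower semicontinuous for weak convergence of laws on $\Rr_+$. So there is $\eta>0$ such that $\rho(\nu)\ge\rho(\mu')-\ep/2$ for every law $\nu$ on $\Rr_+$ whose distribution function is uniformly within $\eta$ of that of $\mu'$. Let $F_n$ be the event that $\mu_n'$ is not such a law. The bound on $\Pr[F_n]$ is the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, and the inclusion follows from \eqref{shift}.\qed

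\section{The case of Polynomial Speeds}

Suppose that $\rho(\mu)<\infty$. At polynomial speeds the optimisation that defines $\pi_n$ reduces to the effect of one large claim. Let $\mu^x$ be the law of $\min(\xi,x)$ and put
$$
R(x,t)=\rho\big((1-t)\mu^x+t\delta_x\big),\qquad W_c(x)=\sup\{1/t\mid0<t\le1,\ R(x,t)>c\}.
$$
The function $R$ is nondecreasing in both variables, so $W_c$ is nondecreasing. One can read $W_c(x)$ as the largest sample size at which a single claim $x$ lifts the risk above $c$. For the mean and $c>\Er[\xi]$ we have $W_c(x)\sim x/(c-\Er[\xi])$ as $x\to\infty$.

\begin{prop}\label{onejump}
For every $r\ge1$,
$$
\inf\Big\{c>\rho(\mu)\ \Big|\ \sum_nn^{r-2}\pi_n(c)<\infty\Big\}=\inf\big\{c>\rho(\mu)\ \big|\ \Er[W_c(\xi)^r]<\infty\big\}.
$$
\end{prop}
{\bf Proof.} We first reduce to $\xi\ge0$. Let $M>|\rho(\mu)|$ and $c>\rho(\mu)$. By \eqref{shift},
$$
W'_{c+M+e_M}(x')\le W_c(x)\le W'_{c+M}(x')
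$$
for $x\ge-M$, and all three terms vanish for $x<-M$. Together with Lemma \ref{pishift} and \eqref{shift}, this shows that passing from $\xi$ to $\xi'$ increases each infimum by an amount between $M$ and $M+2e_M$. Since $e_M\to0$, we may suppose $\xi\ge0$. Fix $c>\rho(\mu)$.

Let $0<\theta<1$ and $\beta=\theta e^{1-\theta}<1$. Suppose that $u\in D_n$, $k\ge1$ and $u_k\le\theta k/n$. For $d_i=n(u_i-u_{i-1})$ use $d_i\le\theta e^{d_i/\theta-1}$ when $2\le i\le k$, and $d_i\le e^{d_i-1}$ when $i>k$. This gives
\begin{equation}\label{first}
\Pi(u)\le nu_1\theta^{k-1}\exp\big(1+nu_k(1/\theta-1)\big)\le\frac e\theta\,nu_1\beta^k .
\end{equation}
Now let $\rho(q(u))>c/\theta$. Put $x=q(u_1)$ and let $k\ge0$ be the largest index with $u_k\le\theta k/n$. Then $Z_u(s)/n\le\max(k/n,s/\theta)$ for all $s\geq0$. For $y\le x$, the law $(1-t)\mu^x+t\delta_x$ gives mass at least $\max(t,\mu[y,\infty))$ to $[y,\infty)$. So \eqref{thin} yields $R(x,k/n)\ge\theta\rho(q(u))>c$. Since $R(x,0)\le\rho(\mu)$, we get $k\ge1$ and $W_c(x)\ge n/k$. Hence $u_1\le\mu[x,\infty)\le\Pr[kW_c(\xi)\ge n]$. By \eqref{first},
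$$
\sum_nn^{r-2}\pi_n(c/\theta)\le\frac e\theta\sum_{k\ge1}\beta^k\sum_nn^{r-1}\Pr[kW_c(\xi)\ge n]\le\frac e\theta\,\Er[W_c(\xi)^r]\sum_{k\ge1}\beta^kk^r .
$$
Letting $\theta\to1$ shows that the first infimum is at most the second.

Conversely let $0<\delta<1$ and $p_n=\Pr[\delta W_c(\xi)>n]$. If $p_n>0$, take $0<u_1<\min(\delta/n,p_n)$ and $u_i=u_1+(i-1)/n$. Then $\Pi(u)=nu_1$, and $x=q(u_1)$ satisfies $R(x,\delta/n)>c$. For $y\le x$, the number $z=Z_u(\mu[y,\infty))$ is at least $1$, and
$$
\mu[y,\infty)+\delta/n\le(z+2\delta)/n\le(1+2\delta)z/n .
$$
By \eqref{thin}, $R(x,\delta/n)\le(1+2\delta)\rho(q(u))$. Therefore
$$
\pi_n\big(c/(1+2\delta)\big)\ge\min(\delta,np_n).
$$
Suppose that $\sum_nn^{r-2}\min(\delta,np_n)<\infty$. If $np_n>\delta$, the indices between $n/2$ and $n$ contribute at least $\delta/4$ to this series, because $p_n$ is nonincreasing. So this happens for only finitely many $n$. Hence $\sum_nn^{r-1}p_n<\infty$, that is, $\Er[W_c(\xi)^r]<\infty$. Now let $\delta\to0$.\qed

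\medskip
The next theorem extends the theorem of Baum and Katz \cite{BK} from the mean to all coherent risk measures. The case $r=2$ characterises complete convergence.

\begin{theo}\label{bk}
Let $r\ge1$, $\Er[(\xi^-)^r]<\infty$ and $\rho(\mu)<\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Er[W_c(\xi)^r]<\infty$ for all $c>\rho(\mu)$;
\item[(ii)] $\sum_nn^{r-2}\,\Pr[\,|\rho(\mu_n)-\rho(\mu)|>\ep]<\infty$ for all $\ep>0$;
\item[(iii)] $\sum_NN^{r-2}\,\Pr[\sup_{n\ge N}|\rho(\mu_n)-\rho(\mu)|>\ep]<\infty$ for all $\ep>0$.
\end{enumerate}
For $r=1$, statement {\rm(iii)} is to be replaced by: $\rho(\mu_n)\to\rho(\mu)$ almost surely.
\end{theo}
{\bf Proof.} By \cite{BK} and the classical strong law, (ii) and (iii) hold for the sample mean of iid variables with a finite $r$th moment. Apply this to $(\xi_i+M)^-$. Lemma \ref{below} then shows that deviations below $\rho(\mu)$ always satisfy (ii) and (iii).

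By Proposition \ref{onejump}, (i) holds if and only if $\sum_nn^{r-2}\pi_n(c)<\infty$ for all $c>\rho(\mu)$. By the first line of Theorem \ref{signed} this is equivalent to (ii). For $r>1$ the sum $\sum_{N\le n}N^{r-2}$ is of order $n^{r-1}$, so the series converges if and only if $\sum_NN^{r-2}\sigma_N(c)$ does. For $r=1$ it converges if and only if $\sigma_N(c)\to0$. The second line of Theorem \ref{signed} now gives the equivalence with (iii).\qed

\begin{coro}
Let $\Sc\subset L^\Phi$ and $r\ge1$. If $\Er[\Psi(k\xi)^r]<\infty$ for all $k>0$, then {\rm(ii)} and {\rm(iii)} hold. One value of $k$ is enough if $\Sc$ satisfies Ando's condition $\lim_{\lambda\to\infty}\sup_{h\in\Sc}\lambda\Er[\Phi(h/\lambda)]=0$.
\end{coro}
{\bf Proof.} The set $\Sc$ is bounded in $L^\Phi$, see \cite[Section 2]{Delbaen}. In both cases $\rho(\mu)<\infty$ and $\Er[|\xi|^r]<\infty$. Given $\ep>0$, choose $M$ with $e_M\le\ep$, and $\lambda,k>0$ with $(\lambda/k)\sup_{h\in\Sc}\Er[\Phi(h/\lambda)]\le\ep$. By boundedness this is possible with $k$ large. Under Ando's condition it is possible for every $k$. So in both cases we can arrange that $\Er[\Psi(2k\xi)^r]<\infty$.

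Let $A$ be an event of probability $t$, independent of $\xi$. The variable $x\one_A+\min(\xi,x)\one_{A^c}$ is at most $\max(\xi,-M)+x'\one_A$. Subadditivity, \eqref{shift} and Young's inequality give
$$
R(x,t)\le\rho(\mu)+\ep+\sup_{h\in\Sc}\Er[hx'\one_A]\le\rho(\mu)+2\ep+\frac\lambda k\,t\,\Psi(kx').
$$
For $c=\rho(\mu)+3\ep$ it follows that $W_c(x)\le\frac\lambda{k\ep}\Psi(kx')\le\frac\lambda{k\ep}(\Psi(2kx)+\Psi(2kM))$. Hence (i) holds.\qed

\begin{rem}
For $r=1$ the two parts of the corollary are Theorems 1 and 3 of \cite{Delbaen}. The use of Young's inequality is taken from there.
\end{rem}

\section{The case of a Choquet Integral}

At faster speeds the full product of spacings is needed. Fix $p>1$ and consider the proportional hazard premium with Weibull claims,
$$
\rho(\nu)=\int_0^1q_\nu(t)\,d(t^{1/p}),\qquad \Pr[\xi>x]=e^{-x^p}\quad(x\geq0),\qquad q(t)=(\log1/t)^{1/p}.
$$
All exponential moments of $\xi$ are finite. A single claim that moves the estimate by $\ep$ has size at least $\ep N^{1/p}$, and this is exponentially unlikely in $N$. Nevertheless the convergence is not exponentially fast.

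\begin{prop}
For every $\ep>0$, as $N\to\infty$,
$$
-\log\Pr\Big[\sup_{n\ge N}|\rho(\mu_n)-\rho(\mu)|>\ep\Big]\sim(p\ep)^p\,\frac N{(\log N)^{p-1}} .
$$
\end{prop}
{\bf Proof.} Put $s_n=p^pn/(\log n)^{p-1}$. It is enough to prove that $-\log\pi_n(\rho(\mu)+\ep)\sim\ep^ps_n$ for each $\ep>0$. The same then holds for $\sigma_n$, and we conclude with Lemma \ref{below} and \eqref{head}, letting $\theta\to1$. We have $\rho(q(u))=\sum_ia_iq(u_i)$ with decreasing weights $a_i=n^{-1/p}(i^{1/p}-(i-1)^{1/p})$. Let $p^*=p/(p-1)$. Since $(i^{1/p}-(i-1)^{1/p})^{p^*}\sim p^{-p^*}/i$,
\begin{equation}\label{hold}
\Big(\sum_{i\le k}a_i^{p^*}\Big)^{1/p^*}\sim s_n^{-1/p}\qquad\text{whenever }k\le n\text{ and }\log k\sim\log n .
\end{equation}

For the lower bound on $\pi_n$, let $\ep_1>\ep$ and $k=\lfloor n/\log n\rfloor$. Choose $y_1,\dots,y_k$ proportional to $a_i^{p^*}$ with $\sum_{i\le k}a_iy_i^{1/p}=\ep_1$. This is the case of equality in H\"older's inequality, so $\sum_iy_i\sim\ep_1^ps_n$ by \eqref{hold}. Let $u$ have spacings $e^{-y_i}/n$ for $i\le k$ and $1/n$ for $i>k$. Then $-\log\Pi(u)=\sum_iy_i$. Moreover $q(u_i)\ge y_i^{1/p}$ for $i\le k$, and $q(u_i)\ge q(i/n)$ for $i>k$. Since $\sum_{i>k}a_iq(i/n)\to\rho(\mu)$, we have $\rho(q(u))>\rho(\mu)+\ep$ for large $n$. Now let $\ep_1\downarrow\ep$.

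For the upper bound, take $\theta<1$ so close to $1$ that $\ep_2=\ep-(1/\theta-1)\rho(\mu)>0$. We need only consider $u\in D_n$ with $\rho(q(u))>\rho(\mu)+\ep$ and $\Pi(u)\ge e^{-\ep^ps_n}$. The estimates below are uniform in such $u$. By \eqref{first}, the largest $k\geq0$ with $u_k\le\theta k/n$ is $O(s_n)$. Put $\eta=(\log n)^{-p}$ and $y_i=\log^+(\eta/u_i)$. For $i\le k$ we use $q(u_i)\le q(\eta)+y_i^{1/p}$, and for $i>k$ we use $q(u_i)\le q(\theta i/n)$. Since $\sum_ia_iq(\theta i/n)\le\rho(\mu)/\theta$, this gives
$$
\ep_2\le q(\eta)(k/n)^{1/p}+\sum_{i\le n}a_iy_i^{1/p}.
$$
The first term on the right tends to $0$. By H\"older's inequality and \eqref{hold}, $\sum_iy_i\ge(\ep_2^p-o(1))s_n$. The function $f(t)=\max(1,(\eta/t)^\theta)$ is nonincreasing and $\int_0^1f\le1+\eta/(1-\theta)$. The inequality of arithmetic and geometric means gives
$$
\Pi(u)\prod_{i\le n}f(u_i)\le\Big(\sum_{i\le n}f(u_i)(u_i-u_{i-1})\Big)^n\le e^{n\eta/(1-\theta)} .
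$$
As $\log f(u_i)=\theta y_i$ and $n\eta=o(s_n)$, we obtain $-\log\Pi(u)\ge(\theta\ep_2^p-o(1))s_n$. Now let $\theta\to1$.\qed

\end{document}
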